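# Causal Imitation Under Context-Specific Independence Can Require Triply Exponentially Many Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-specific independence (CSI) relations can make an expert imitable when the causal graph alone does not. Jamshidi, Akbari and Kiyavash gave an algorithm for this problem that is complete under a structural assumption. With $d$ binary variables, its policies can be learned to accuracy $\varepsilon$ from $O(2^d/\varepsilon^2)$ demonstrations. We show that no method can extend such a guarantee to all imitable instances. For every $\varepsilon$ below an absolute constant, their worst-case sample complexity is
$$(1/\varepsilon)^{2^{2^{\Theta(d)}}}.$$
The lower bound is information-theoretic. It holds even when the policy reads every observed covariate and every observation has at least a twelfth of its uniform probability. If one auxiliary covariate has countably many values, no finite sample size suffices.

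## 1 Introduction

Imitation learning replaces the design of a reward function by demonstrations from an expert. When the expert acts on information that the imitator lacks, copying the demonstrations can give a poor policy, however many are collected. Zhang, Kumor and Bareinboim [1] call a task *imitable* if the observational distribution determines a policy that reproduces the expert's reward distribution. For ordinary causal graphs, they showed that this happens exactly when a $\pi$-backdoor set exists. Behavioral cloning on that set then solves the task.

A graph may hide independences that hold only in some contexts [2, 3]. For instance, a physician may normally choose a dose using an unrecorded examination, but follow a fixed protocol in emergencies. The examination then confounds the dose only outside emergencies. Such CSI relations enlarge the class of identifiable causal effects [4, 5].

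Jamshidi, Akbari and Kiyavash [6] brought CSIs to imitation learning. They proved that deciding imitability becomes NP-hard. They also gave an algorithm that is complete when the context variables have no parents outside their own set, and a sound algorithm for the general case. These results take the observational distribution as known. We ask how far they can be extended when it must be learned from demonstrations.

Without confounding, the minimax sample complexity of tabular imitation is polynomial [7]. For causal effects, identifiability is known to be weaker than learnability [8, 9]. Identification in semi-Markovian graphs can also have condition number $\exp(\Omega(d^{0.49}))$ [10], a phenomenon studied further in [11]. These difficulties do not affect imitability in ordinary graphs, where cloning suffices. Nor do they transfer directly to imitability under CSIs, which must hold in *every* compatible model, including degenerate models where identification fails. We know of no earlier sample complexity lower bound specific to imitation under CSIs.

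After fixing notation (Section 2), we show that the complete algorithm of [6] is statistically efficient. We then give triply exponential lower and upper bounds for general imitable instances (Section 3). The main step turns an identification problem that assumes positivity into an imitation problem that needs no such assumption (Section 4). We combine it with two classical devices: Le Cam's testing method [12], and repeated squaring, as in [13, Example 13]. All proofs are in Appendix A.

## 2 Preliminaries

Binary variables take the values $\pm1$, written $\pm$. All variables are discrete.

A *labeled DAG* (LDAG) $\mathcal G^{\mathcal L}$ is a DAG whose edges may carry labels [3]. A label on an edge is an assignment to some of the other parents of its head. A *model* gives each vertex a conditional distribution given its parents. Whenever the parents agree with a label, this distribution must not vary with the tail of the labeled edge. We then say that the edge is *absent*. Every confounder is an explicit vertex.

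The variables that occur in labels are the *context variables* $\mathbf C(\mathcal L)$. For an assignment $\mathbf c$ to them, the DAG $\mathcal G_{\mathbf c}$ is obtained by deleting the absent edges and all edges incident to $\mathbf C(\mathcal L)$ [6].

An *instance* consists of an LDAG, observed variables $\mathbf O$, an action $X\in\mathbf O$, a latent reward $Y$, and policy inputs $\mathbf{Pa}^\Pi\subseteq\mathbf O\setminus\mathbf{De}(X)$. A policy $\pi(x\mid\mathbf{pa}^\Pi)$ replaces the mechanism of $X$, which is denoted by $do(\pi)$. A *$\pi$-backdoor set* is a subset of $\mathbf{Pa}^\Pi$ that d-separates $X$ from $Y$ once the edges out of $X$ are deleted.

**Definition 2.1 (Imitability [1, 6]).** An instance is *imitable* if there is a map from observational distributions to policies such that, in every model $M$, the policy $\pi$ assigned to $P^M(\mathbf O)$ satisfies $P^M(Y\mid do(\pi))=P^M(Y)$.

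**Definition 2.2 (Sample complexity).** A learner knows the instance, receives $n$ independent *demonstrations* from $P^M(\mathbf O)$, and outputs a policy $\hat\pi$. Let $n^*(\varepsilon)$ be the least $n$ for which some learner achieves
$$\mathrm{TV}\big(P^M(Y),\,P^M(Y\mid do(\hat\pi))\big)\le\varepsilon$$
with probability at least $2/3$ in every model $M$. Learners may be randomized and have unlimited computing power.

For binary $Y$, this distance is the absolute value of the *regret*
$$\mathrm{reg}(M,\pi)=P^M(Y=+)-P^M(Y=+\mid do(\pi)).$$

## 3 Sample Complexity of Imitation

We begin with the instances solved by the complete algorithm of [6]. They include all imitable instances without labels.

**Proposition 3.1.** *Suppose that $\mathbf{Pa}(\mathbf C(\mathcal L))\subseteq\mathbf C(\mathcal L)\subseteq\mathbf{Pa}^\Pi$ and that every $\mathcal G_{\mathbf c}$ has a $\pi$-backdoor set. If $(X,\mathbf{Pa}^\Pi)$ has $q$ possible values, then $n^*(\varepsilon)\le\lceil 9q/\varepsilon^2\rceil$.*

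### 3.1 Sample Complexity with General CSIs

Our main result concerns imitable instances outside this class.

**Theorem 3.2.** *For every $k\ge2$ there is an imitable instance with $3k+31$ binary variables and $\mathbf{Pa}^\Pi=\mathbf O\setminus\{X\}$ such that, for all $0<\varepsilon\le2^{-17}$,*
$$n^*(\varepsilon)\ \ge\ \big(2^{16}\varepsilon\big)^{-2^{2^{k-1}}}.$$
*The bound also applies to learners that only need regret at most $\varepsilon$. It is witnessed by two models in which every observation has probability at least $2^{-|\mathbf O|}/12$.*

For example, $k=5$ gives 46 variables, of which 24 are observed. Accuracy $2^{-17}$ then requires $2^{65536}$ demonstrations. Under the assumptions of Proposition 3.1, fewer than $2^{62}$ would suffice for the same observed variables and accuracy.

The height of the tower is optimal.

**Theorem 3.3.** *Every imitable instance with $d$ binary variables satisfies $n^*(\varepsilon)\le(1/\varepsilon)^{2^{2^{O(d)}}}$ for all $0<\varepsilon\le1/2$.*

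For $\varepsilon\le2^{-17}$ we have $2^{16}\varepsilon\le\varepsilon^{1/17}$. The two theorems therefore give the worst-case order stated in the abstract.

The bound in Proposition 3.1 depends only on the domains of the action and the policy inputs. In general, no bound of that kind exists.

**Theorem 3.4.** *There is an imitable instance with $n^*(2^{-17})=\infty$ in which all variables are binary, except for one observed root with domain $\mathbb N$ that is not a policy input.*

The construction also limits the form that a complete algorithm can take.

**Proposition 3.5.** *Each instance of Theorem 3.2 has a positive, rational observational distribution such that any policy imitating in all models with that distribution has an irrational entry.*

The general algorithm of [6] evaluates rational identification formulas and solves linear equations for the policy. A feasible rational linear system has a rational solution. Hence no sound algorithm of this form covers all imitable instances, even with exact data.

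## 4 Leveraging Identifiability for Lower Bounds

We start from a hidden quantity that is identifiable under a positivity assumption.

**Definition 4.1 (Probe).** A *probe* is an LDAG $\mathcal H$ with observed binary roots $\mathbf S=(S_1,\dots,S_r)$, where $r\ge1$, a latent binary root $C$, an observed binary sink $W$, and possibly further variables. We require that its observational distribution determine
$$\theta(\mathbf s)=P(W=+\mid\mathbf S=\mathbf s,\,C=+)$$
among all models in which $P(C=+)>0$ and no $S_i$ is constant.

We build an instance in which the imitator must know $\theta$ in suitable positive models, but does not need it when some $S_i$ is constant.

### 4.1 From a Probe to an Imitable Instance

Add the following variables to $\mathcal H$:

- latent binary roots $U,U',B,K,L_0$ and $\mathbf L=(L_1,\dots,L_r)$;
- a latent selector $J\in\{1,\dots,8\}$, represented by a complete DAG on three bits;
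- observed bits $A,X,F,E_1,E_2$ and $\mathbf V=(V_1,\dots,V_r)$, with a complete DAG on $\mathbf V$;
- a latent binary reward $Y$.

Add the edges
$$U\to X,\qquad U,U'\to A,\qquad J,A,B\to F,E_1,E_2,$$
$$F,L_i\to S_i,\qquad F,K,L_0\to W,\qquad \mathbf L\to\mathbf V,$$
where an arrow between lists stands for all edges between them.

Write $\mathbf E=(E_1,E_2)$ and $\mathbf Z=(\mathbf V,\mathbf E,F,\mathbf S,W)$. The policy inputs are $A$ and $\mathbf Z$. The parents of $Y$ are $X,J,U',A,B,C,K,L_0,\mathbf L$ and $\mathbf Z$. We name three values of $\mathbf E$:
$$e^0=(+,+),\qquad e^1=(-,+),\qquad e^2=(+,-).$$

Keep the labels of $\mathcal H$. In the context $J=j\le5$, add labels according to the table below:

- Among $A\to F$, $A\to E_1$ and $A\to E_2$, all but the listed edge are absent.
- All edges into $Y$ are absent except those from $X$, $J$ and $\mathbf P_j$.
- The edge $X\to Y$ is absent unless the condition $\Gamma_j$ holds.

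| $j$ | Edge | $\mathbf P_j$ | $\Gamma_j$ |
|---|---|---|---|
| 1 | none | $U',\mathbf Z$ | $F=+,\ \mathbf S=\mathbf V,\ \mathbf E=e^2$ |
| 2 | none | $A,\mathbf Z$ | $F=+,\ \mathbf S=-\mathbf V,\ W=-,\ \mathbf E=e^0$ |
| 3 | $A\to F$ | $B,\mathbf V,\mathbf E,K,L_0,\mathbf L$ | $\mathbf E\ne e^0$ |
| 4 | $A\to E_2$ | $B,\mathbf V,E_1,F,\mathbf S,W$ | $F=+,\ W=+,\ E_1=+$ |
| 5 | $A\to E_1$ | $B,\mathbf V,E_2,F,\mathbf S,C$ | $F=+,\ \mathbf S=-\mathbf V,\ C=+,\ E_2=+$ |

For $J>5$, the edge $X\to Y$ is absent. Each $\Gamma_j$ depends only on $\mathbf P_j$. Call this instance $\mathcal I(\mathcal H)$.

To see how it works, consider a policy that consults the collider $A$ with probability $t(\mathbf z)$:
$$\pi_t(x\mid a,\mathbf z)=t(\mathbf z)\,P(x\mid a)+\big(1-t(\mathbf z)\big)P(x).\tag{1}$$
Row 1 forces $t=0$ on $e^2$ at $\mathbf S=\mathbf V$. Row 3 carries this value to $\mathbf S=-\mathbf V$, and row 4 copies it to $(e^0,W=+)$. Row 2 forces $t=1$ at $(e^0,W=-)$. Rows 3 and 5 then force $t=1-\theta(-\mathbf V)$ on $e^1$.

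If some $S_i$ is constant, the events $\mathbf S=\mathbf V$ and $\mathbf S=-\mathbf V$ cannot both occur for the same value of $\mathbf V$. The chain of constraints is then broken, and $\theta$ is not needed.

**Lemma 4.2.** *For every probe $\mathcal H$, the instance $\mathcal I(\mathcal H)$ is imitable.*

The next lemma applies to all policies, not only those of the form (1).

**Lemma 4.3.** *Let $\mathcal Q_0,\mathcal Q_1$ be sets of models of $\mathcal H$ in which $\mathbf S$ and $C$ are uniform. Suppose that all models in $\mathcal Q_b$ have the same function $\theta_b$, and let $\delta$ be the average of $\theta_1-\theta_0$. Let $\varepsilon<\delta/7680$, and suppose that a learner for $\mathcal I(\mathcal H)$ attains regret at most $\varepsilon$ with probability at least $2/3$ from $n$ demonstrations. Then some test on $n$ observed samples of $\mathcal H$ outputs $b$ with probability at least $2/3$ under every model in $\mathcal Q_b$, for $b=0,1$.*

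### 4.2 A Probe with Nested Square Roots

We first describe a *readout* of a binary function $\varphi$ of some variables. Make these variables parents of $W$, together with two further observed roots $D,R$. Use three kinds of labels:

- When $D=+$, all edges into $W$ other than those from $D,R$ are absent.
- When $D=-$, the edge $R\to W$ is absent.
- When $R=\varphi$, the edge $D\to W$ is absent.

The permitted mechanisms then have exactly two free parameters $w_+,w_-$. The probability of $W=+$ is $w_R$ if $D=+$, and $w_\varphi$ if $D=-$.

Let $m=2^k$. The observed roots of the probe $\mathcal H_k$ are the $k+4$ bits $\mathbf S=(D,R,T,I)$. Here $T\in\{1,2,3,4\}$ uses two bits. The index $I\in\{0,\dots,m-1\}$ uses $k$ bits in a Gray code, so consecutive values differ in one bit.

Besides $C$, there are three latent bits $H_0,H_1,H'$, whose parents are the bits of $I$. For $1\le i<m$, take the bit in which the codes of $i-1$ and $i$ differ. Label its edge into $H_{i\bmod2}$ by the common values of the other $k-1$ bits.

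When $I=i$, write $H=H_{i\bmod2}$ and $H^{\rm next}=H_{(i+1)\bmod2}$, except that $H^{\rm next}$ is the constant $-$ if $i=m-1$. Given $I=i$, the bits $H,H',H^{\rm next}$ are independent. By the labels, they equal $+$ with respective probabilities
$$a_i,\qquad b_i,\qquad a_{i+1},$$
where $a_m=0$ and the $a_i,b_i\in[0,1]$ with $i<m$ are free parameters.

Let $W$ be the readout of the following function, and put $p=P(C=+)$.

| $T$ | $\varphi$ if $C=+$ | $\varphi$ if $C=-$ | $P(\varphi=+\mid T,I=i)$ |
|---|---|---|---|
| 1, 2 | $H$ | $-H'$ | $pa_i+(1-p)(1-b_i)$ |
| 3 | $\min(H,H')$ | $-H^{\rm next}$ | $pa_ib_i+(1-p)(1-a_{i+1})$ |
| 4 | $+$ | $-$ | $p$ |

**Lemma 4.4.** *The LDAG $\mathcal H_k$ is a probe.*

Recovering $a_i$ from $a_{i+1}$ takes one square root. Over $m/2$ steps, a doubly exponentially small change in the data can therefore grow into a constant change in half of the parameters.

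## 5 Conclusion

Under the structural assumption of [6], imitability comes with a parametric learning rate. For general CSIs on binary variables, the worst-case number of demonstrations is triply exponential, even at constant accuracy and with every observation well covered. Any extension of the algorithms in [6] must therefore restrict the instances or the models if it is to have a useful finite-sample guarantee. Our construction uses seven latent context bits. We leave open whether a parametric rate is always possible when all context variables are observed.

## A Technical Proofs

### Proof of Proposition 3.1

Write $\mathbf C=\mathbf C(\mathcal L)$, and let $\mathbf Z_{\mathbf c}$ be a $\pi$-backdoor set in $\mathcal G_{\mathbf c}$. Then $\zeta=(\mathbf C,\mathbf Z_{\mathbf C})$ is a function of the policy inputs.

Since $\mathbf C$ contains its parents, conditioning on $\mathbf C=\mathbf c$ is the same as setting it, and leaves a model of $\mathcal G_{\mathbf c}$. Thus $P(y\mid x,\zeta)=P(y\mid do(x),\zeta)$ whenever $P(x,\zeta)>0$.

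Let $\hat P$ be the empirical distribution of $(X,\zeta)$. Use the policy $\hat\pi(x\mid\zeta)=\hat P(x\mid\zeta)$, chosen arbitrarily at unseen values of $\zeta$. The two reward distributions are the images of $P(x,\zeta)$ and $P(\zeta)\hat\pi(x\mid\zeta)$ under the same kernel $P(y\mid do(x),\zeta)$. Their distance is therefore at most
$$\tfrac12\|P(X,\zeta)-\hat P(X,\zeta)\|_1+\tfrac12\|\hat P(\zeta)-P(\zeta)\|_1\le\|P(X,\zeta)-\hat P(X,\zeta)\|_1 .$$
By Cauchy–Schwarz, the right side has expectation at most $\sqrt{q/n}$. Markov's inequality gives the claim. ∎

### Proof of Lemma 4.2

Fix a model. The variable $F$ is independent of $K,L_0,\mathbf L$. Conditioning on $F=+$ and averaging over these roots leaves the $S_i$ independent and preserves the labels into $W$. So, if $P(F=+)>0$, the probe variables follow a model of $\mathcal H$ given $F=+$. Its observational distribution is determined by $P(\mathbf O)$.

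**The policy.** We use (1), choosing $P(x\mid a)$ arbitrarily if $P(a)=0$. There are two cases, which $P(\mathbf O)$ distinguishes.

*Degenerate case.* There are $i$ and $u\in\{\pm\}$ with $P(F=+,S_i\ne u)=0$. Take the first such pair and put $t(\mathbf z)=\mathbb 1\{v_i\ne u\}$.

*Positive case.* Otherwise $P(F=+)>0$, and no $S_i$ is constant given $F=+$. Let $\theta$ be the function that Definition 4.1 assigns to the conditional observational distribution. If no probe model with that distribution has $P(C=+)>0$, put $\theta=0$. Define
$$t(\mathbf z)=\begin{cases}\mathbb 1\{w=-\}&\text{if }\mathbf e=e^0,\\ 0&\text{if }\mathbf e=e^2,\\ 1-\theta(-\mathbf v)&\text{if }e_1=-.\end{cases}$$

**Correctness.** Consider an event $\mathcal E=\{J=j,\mathbf P_j=\mathbf p\}$ of positive probability. The policy does not change its probability. Given $\mathcal E$, the mechanism of $Y$ depends only on $X$, and it ignores $X$ if $\Gamma_j$ fails. It also ignores $X$ when $J>5$. It thus suffices to show that the policy preserves $P(X\mid\mathcal E)$ whenever $\Gamma_j$ holds.

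For $j=1,2$, the vector $\mathbf Z$ is independent of $(U,U',A,X)$ given $J=j$.

- For $j=1$, the expert's conditional distribution is $P(x)$, because $X$ is independent of $U'$. In both cases of the construction, $t=0$ on $\mathcal E$.
- For $j=2$, the expert's conditional distribution is $P(x\mid a)$. In both cases, $t=1$ on $\mathcal E$.

Now let $j\ge3$. After deleting the edges absent in the context $J=j$, the set $\mathbf P_j$ contains no descendant of $U$ or $U'$. Hence $\mathcal E$ is independent of $(A,X)$, and the expert's conditional distribution is $P(x)$. With $\bar t(a)=\mathbb E[t(\mathbf Z)\mid A=a,\mathcal E]$, the policy gives
$$P(x)+\sum_aP(a)\,\bar t(a)\big(P(x\mid a)-P(x)\big).$$
This equals $P(x)$ if $\bar t(a)$ does not depend on $a$.

In the degenerate case this holds because $\mathbf V\subseteq\mathbf P_j$. In the positive case we check each row.

- For $j=3$, the value of $t$ on $\Gamma_3$ is a function of $(\mathbf V,\mathbf E)$, which $\mathcal E$ fixes.
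- For $j=4$, we have $t=0$ for both values of $E_2$.
- For $j=5$, the event $\mathcal E$ has positive probability, so $P(C=+)>0$ and $\theta$ is the true conditional probability. Given $(F,\mathbf S,C)$, the bit $W$ is independent of $(J,A,B,\mathbf V,\mathbf E)$. The conditional mean of $t$ is therefore $1-\theta(-\mathbf v)$ for every value of $(A,E_1)$. ∎

### Proof of Lemma 4.3

**The models.** Extend each $Q\in\mathcal Q_0\cup\mathcal Q_1$ to a model $M(Q)$ as follows. The reward is defined later.

- The bits $U,U',B,K,L_0,\mathbf L$ are fair, and $J$ is uniform on $\{1,\dots,5\}$.
- We set $X=U$. The bit $A$ copies $U$ or $U'$, each with probability $1/2$.
- Among $F,E_1,E_2$, the head of the edge listed in row $J$ equals $AB$. The others are fresh fair bits.
- The vector $\mathbf V$ equals $\mathbf L$, $-\mathbf L$ or a fresh uniform vector, each with probability $1/3$.
- If $F=+$, then $\mathbf S=\mathbf L$. In this case $W=L_0$ if $K=+$, and $W$ follows its mechanism in $Q$ if $K=-$.
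- If $F=-$, then $\mathbf S$ and $W$ are fresh and uniform.
- The remaining probe variables follow their mechanisms in $Q$.

These mechanisms respect all labels.

One observed sample of $Q$ yields one demonstration of $M(Q)$ by a procedure that does not depend on $Q$. Draw $J,U,U',A,X,B,F,\mathbf E,K,L_0$ as above. Set $\mathbf L=\mathbf S$ if $F=+$, and draw $\mathbf L$ afresh otherwise. Then draw $\mathbf V$, and overwrite $W$ where the rules require it. This is correct because $\mathbf S$ is uniform under $Q$ and $W$ is a sink of $\mathcal H$.

**An identity satisfied by every policy.** Write the mean action of an arbitrary policy as
$$\mathbb E_\pi[X\mid a,\mathbf z]=h(\mathbf z)+a\rho(\mathbf z).$$
Fix $\mathbf v$. Put $\rho_i(\mathbf s,w)=\rho(\mathbf v,e^i,+,\mathbf s,w)$, and let $\bar\rho_i$ be the average of $\rho(\mathbf v,e^i,-,\mathbf s,w)$ over $(\mathbf s,w)$.

Define the following expectations, all conditional also on $\mathbf V=\mathbf v$:
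$$\begin{aligned}
\beta_1&=\mathbb E[XU'\mid J=1,\ \Gamma_1,\ W=+],\\
\beta_2&=\mathbb E[XA\mid J=2,\ \Gamma_2],\\
\beta_3(i,\mathbf s,w)&=\mathbb E[XB\mid J=3,\ \mathbf E=e^i,\ K=+,\ \mathbf L=\mathbf s,\ L_0=w]\quad(i=1,2),\\
\beta_4&=\mathbb E[XB\mid J=4,\ \Gamma_4,\ \mathbf S=-\mathbf v],\\
\beta_5^b&=\mathbb E[XB\mid J=5,\ \Gamma_5]\quad\text{in }M(Q)\text{ with }Q\in\mathcal Q_b.
\end{aligned}$$
Under the expert, $\beta_2=1/2$ and all the others vanish.

To evaluate them under the policy, note that $\mathbb E[AU']=1/2$. Also, $AB$ is a fair bit independent of $A$, and $B=A\cdot AB$. Therefore
$$\begin{gathered}
\beta_1=\tfrac12\rho_2(\mathbf v,+),\qquad \beta_2=\rho_0(-\mathbf v,-),\qquad \beta_3(i,\mathbf s,w)=\tfrac12\big(\rho_i(\mathbf s,w)-\bar\rho_i\big),\\
\beta_4=\tfrac12\big(\rho_0(-\mathbf v,+)-\rho_2(-\mathbf v,+)\big),\qquad
\beta_5^b=\tfrac12\sum_w q_b(w)\big(\rho_0(-\mathbf v,w)-\rho_1(-\mathbf v,w)\big),
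\end{gathered}\tag{2}$$
where $q_b(+)=1-q_b(-)=\frac14+\frac12\theta_b(-\mathbf v)$.

Let $\Delta=\theta_1(-\mathbf v)-\theta_0(-\mathbf v)$, and define
$$\begin{aligned}
\Lambda_{\mathbf v}=\beta_5^1-\beta_5^0-\frac\Delta2\Big[\,&\beta_1-\tfrac12\beta_2+\beta_4+\beta_3(2,-\mathbf v,+)-\beta_3(2,\mathbf v,+)\\
&-\beta_3(1,-\mathbf v,+)+\beta_3(1,-\mathbf v,-)\Big].
\end{aligned}\tag{3}$$
By (2), the bracket equals
$$\tfrac12\big(\rho_0(-\mathbf v,+)-\rho_0(-\mathbf v,-)-\rho_1(-\mathbf v,+)+\rho_1(-\mathbf v,-)\big),$$
and $\beta_5^1-\beta_5^0$ is $\Delta/2$ times the same quantity. Hence $\Lambda_{\mathbf v}=0$ under every policy, whereas $\Lambda_{\mathbf v}=\Delta/8$ under the expert.

**The rewards.** Each term of (3) has the form $c\,\mathbb E[X\xi\mid\mathcal E]$, where $\xi\in\{U',A,B\}$ and $\mathcal E\subseteq\{\mathbf V=\mathbf v\}$. Assign the terms $\beta_5^1$ to the models with $Q\in\mathcal Q_1$, and all other terms to those with $Q\in\mathcal Q_0$. Within each model the assigned events are disjoint, also across different values of $\mathbf v$.

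On each assigned event put
$$\sigma=\frac{c\,\xi}{240\,P(\mathcal E\mid\mathbf V=\mathbf v)},$$
and put $\sigma=0$ elsewhere.

Given $\mathbf V=\mathbf v$, each of $\mathbf L=\mathbf v$ and $\mathbf L=-\mathbf v$ has probability at least $1/3$. Given $F$, $\mathbf S$ and $\mathbf V$, each value of $W$ has probability at least $1/4$. So the events for $j=1,\dots,5$ have conditional probabilities at least
$$\tfrac1{480},\quad\tfrac1{480},\quad\tfrac1{240},\quad\tfrac1{240},\quad\tfrac1{120}.$$
Since $|c|\le1/2$ for $j\le4$ and $|c|=1$ for $j=5$, we have $|\sigma|\le1$.

Let $Y=+$ with probability $(1+X\sigma)/2$. When $J=j\le5$, the function $\sigma$ depends only on $\mathbf P_j$ and vanishes outside $\Gamma_j$. It also vanishes for $J>5$. The labels into $Y$ are therefore respected.

The vector $\mathbf V$ is uniform. Thus, under the expert or any policy, $P(Y=+)$ is $1/2$ plus $1/480$ times the average over $\mathbf v$ of the sum of the assigned terms. By (2), the regret in $M(Q)$ is the same function $\mathrm{reg}_b(\pi)$ for all $Q\in\mathcal Q_b$. By the two values of $\Lambda_{\mathbf v}$,
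$$\mathrm{reg}_0(\pi)+\mathrm{reg}_1(\pi)=\frac{\delta}{3840}>2\varepsilon\qquad\text{for every }\pi.\tag{4}$$

**The test.** Simulate $n$ demonstrations and run the learner. Output $1$ if $\mathrm{reg}_1(\hat\pi)\le\varepsilon$, and output $0$ otherwise. By (4), the output is correct whenever the learner succeeds. ∎

### Proof of Lemma 4.4

The bits of $\mathbf S$ are independent and nonconstant. Hence every $\mathbf s$ has positive probability, and $P(W=+\mid\mathbf s)$ is known. The values with $D=+$ give $w_+$ and $w_-$. If these are equal, $\theta$ is their common value.

Otherwise, the values with $D=-$ determine every $P(\varphi=+\mid T,I)$, and in particular $p$. If $p=1$, then $\theta(\mathbf s)=P(W=+\mid\mathbf s)$.

It remains to treat $0<p<1$. We recover $a_i,b_i$ by downward induction from $a_m=0$. The row $T=1$ gives $u_i=pa_i-(1-p)b_i$. Once $a_{i+1}$ is known, the row $T=3$ gives $a_ib_i$. Since $a_i,b_i\ge0$,
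$$pa_i+(1-p)b_i=\sqrt{u_i^2+4p(1-p)a_ib_i}.$$
This determines $a_i$ and $b_i$.

Finally, $\theta(\mathbf s)=w_R$ when $D=+$. When $D=-$, it equals $w_-+(w_+-w_-)g$, where $g=a_i,\ a_i,\ a_ib_i,\ 1$ for $T=1,2,3,4$. ∎

### Proof of Theorem 3.2

Take $\mathcal I(\mathcal H_k)$, which is imitable by Lemmas 4.2 and 4.4. With $r=k+4$, it has $3r+19=3k+31$ binary variables. Its observed variables are $X$, $A$ and $\mathbf Z$.

Put $\alpha=2^{16}\varepsilon\le1/2$. Consider two probe models with uniform $\mathbf S$, $p=1/2$, $w_+=1$ and $w_-=0$:
$$Q_0:\ a_i=b_i=0,\qquad\qquad Q_1:\ a_i=b_i=\alpha^{2^{\,i-m/2}}\qquad(0\le i<m).$$

*The functions $\theta$ are far apart.* We have $\theta_1\ge\theta_0$ everywhere. On the quarter of the values $\mathbf s$ with $D=-$ and $T\in\{1,2\}$, the difference is the parameter $a_i$ of $Q_1$. This is at least $\alpha$ for $i\le m/2$. Hence $\delta\ge\alpha/8=8192\,\varepsilon$, and Lemma 4.3 applies.

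*The observational distributions are close.* In both models, $a_i=b_i$ for all $i<m$, and $a_ib_i=a_{i+1}$ for $i<m-1$. So $P(\varphi=+\mid T,I)=1/2$ throughout, with one exception. In $Q_1$, at $T=3$ and $I=m-1$, it equals $\frac12+\frac12\alpha^{2^{m/2}}$. Since $P(T=3)=1/4$, the two observational distributions are at distance at most $\frac18\alpha^{2^{m/2}}$.

The test of Lemma 4.3 requires their $n$-fold products to be at distance at least $1/3$. Total variation is subadditive over products, so $n\ge\alpha^{-2^{m/2}}$. As $m/2=2^{k-1}$, this is the stated bound.

*Every observation is covered.* In $M(Q_b)$, each value of $(A,X)$ has at least half of its uniform probability. The triple $(F,E_1,E_2)$ is uniform and independent of $(A,X)$. Given these variables, each value of $(\mathbf S,\mathbf V)$ has at least a third of its uniform probability. Given all of them, each value of $W$ has at least half of its uniform probability. The product of these factors is $1/12$. ∎

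### Proof of Theorem 3.3

We use the following result.

**Theorem ([13, Theorem 1]).** *Let $\mathcal T\subseteq\mathbb R^\nu$, with $\nu\ge2$, be defined by $s$ polynomial equations and weak inequalities. Suppose that these polynomials and a polynomial $\Psi$ have integer coefficients of absolute value at most $h$, and degrees at most an even integer $g$. If the minimum of $\Psi$ on a compact connected component of $\mathcal T$ is nonzero, its absolute value is at least*
$$\big(2^{4-\nu/2}\max\{h,2\nu+2s\}\,g^\nu\big)^{-\nu2^\nu g^\nu}.$$

We may assume that $\varepsilon=1/\ell$ for an integer $\ell\ge2$, since $\lceil1/\varepsilon\rceil\le\varepsilon^{-2}$.

Labels only identify entries of conditional probability tables. A model is therefore a point $\mu$ of a cube of dimension less than $2^d$. A policy is a point $(\pi_z)\in[0,1]^\kappa$, where $\kappa=2^{|\mathbf{Pa}^\Pi|}$ and $\pi_z=\pi(+\mid z)$. We can write
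$$\mathrm{reg}(\mu,\pi)=c_*(\mu)-\sum_zc_z(\mu)\pi_z,$$
where
$$c_*=P(Y=+)-P(Y=+\mid do(X=-)),$$
$$c_z=P(z,Y=+\mid do(X=+))-P(z,Y=+\mid do(X=-)).$$
These functions and the entries of $P^\mu(\mathbf O)$ are integer polynomials in $\mu$. They have degree at most $d$ and coefficients of size $2^{O(d)}$.

Put $q=\kappa+1$. Let $\mathcal T$ consist of all tuples of models $\mu^1,\dots,\mu^q$, weights $\lambda\in[-1,1]^q$ and numbers $y_z\in[0,q]$ such that
$$y_z\ge\sum_j\lambda_jc_z(\mu^j)\ \text{ for all }z,\qquad \ell\Big(\sum_j\lambda_jc_*(\mu^j)-\sum_zy_z\Big)\ge1.$$
This is a compact set in $\nu\le4^d$ variables, defined by $O(\nu)$ inequalities. We need two facts about it.

First, suppose that $q$ models have no common policy with $|\mathrm{reg}|\le\varepsilon$. The minimax theorem gives $\lambda$ with $\|\lambda\|_1\le1$ and $\sum_j\lambda_j\,\mathrm{reg}(\mu^j,\pi)>\varepsilon$ for all $\pi$. Taking $y_z=\max\{0,\sum_j\lambda_jc_z(\mu^j)\}$ shows that these models extend to a point of $\mathcal T$.

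Second, the polynomial
$$\Psi=\sum_j\big\|P^{\mu^j}(\mathbf O)-P^{\mu^1}(\mathbf O)\big\|_2^2$$
is positive on $\mathcal T$. Indeed, at a zero of $\Psi$, imitability gives one policy with zero regret in all $q$ models. But at any point of $\mathcal T$, every policy has $\sum_j\lambda_j\,\mathrm{reg}(\mu^j,\pi)\ge\varepsilon$.

Apply the quoted theorem to each component of $\mathcal T$, with $g=2d$ and $h=\ell\,2^{O(d)}$. We obtain $\Psi\ge\eta$ on $\mathcal T$, where $\eta=\ell^{-2^{2^{O(d)}}}$.

Now put $\tau^2=\eta/(5q)$, and let $\hat P$ be the empirical distribution of the demonstrations. Call a model *plausible* if $\|P^\mu(\mathbf O)-\hat P\|_2\le\tau$. Any $q$ plausible models have $\Psi\le4q\tau^2<\eta$. By the first fact, they have a common policy with $|\mathrm{reg}|\le\varepsilon$.

For each model, such policies form a compact convex subset of $\mathbb R^\kappa$. By Helly's theorem, one policy serves all plausible models, and the learner outputs it. In the true model, $\mathbb E\|\hat P-P(\mathbf O)\|_2^2\le1/n$. So the true model is plausible with probability at least $2/3$ once $n\ge15q/\eta$. ∎

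### Proof of Theorem 3.4

We randomize a mechanism over a large covariate space, an idea used in [8].

Take $\mathbf S=(D,R,T)$, a latent root $C$, an observed root $N\in\mathbb N$, and latent bits $H,H'$ whose only parent is $N$. Let $W$ be the readout of the following function.

| | $T=1$ | $T=2$ | $T=3$ | $T=4$ |
|---|---|---|---|---|
| $C=+$ | $+$ | $+$ | $HH'$ | $+$ |
| $C=-$ | $H$ | $H'$ | $-HH'$ | $-$ |

This is a probe. As in Lemma 4.4, we may assume that $w_+\ne w_-$ and that $p\in(0,1)$ is known. The columns $T=1,2$ then determine $P(H\mid N)$ and $P(H'\mid N)$ on the support of $N$. Since $H$ and $H'$ are independent given $N$, the distribution of $HH'$ is determined, and so is $\theta$. By Lemma 4.2, the resulting instance is imitable.

Let $\mathbf S$ and $C$ be uniform, let $w_+=1$ and $w_-=0$, and let $N$ be uniform on $\{1,\dots,\ell\}$. For each $f:\{1,\dots,\ell\}\to\{\pm\}$, put the model with $H=H'=f(N)$ in $\mathcal Q_1$. Put the model with $H=-H'=f(N)$ in $\mathcal Q_0$.

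The functions $\theta_b$ do not depend on $f$. Their difference is $1$ when $D=-$ and $T=3$, and is $0$ otherwise. Hence $\delta=1/8$, and Lemma 4.3 applies with $\varepsilon=2^{-17}$.

Choose $f$ uniformly at random and draw $n$ samples. Given that their values of $N$ are distinct, the signs $f(N)$ are independent and fair. The observed samples then have the same distribution for $b=0$ and $b=1$. In particular, for $D=-$ and $T=3$, the output is $\pm C$, a fresh fair bit.

The two mixtures are therefore at distance at most $n^2/\ell$. For $\ell>3n^2$, the test of Lemma 4.3 cannot exist. Since $n$ was arbitrary, $n^*(2^{-17})=\infty$. ∎

### Proof of Proposition 3.5

Modify the model $Q_0$ from the proof of Theorem 3.2 by setting
$$a_0=\frac{\sqrt5+1}{4},\qquad b_0=\frac{\sqrt5-1}{4}.$$
Since $a_0-b_0=1/2$ and $a_0b_0=1/4$, its observational distribution is rational. The extension in the proof of Lemma 4.3 then has a positive, rational observational distribution.

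Each expectation $\beta$ in that proof can be isolated by a reward: take $\sigma=\xi$ on its event and $\sigma=0$ elsewhere. This does not change $P(\mathbf O)$. A policy that imitates in all these models must therefore have $\beta_2=1/2$, with all the other expectations equal to zero.

By (2), it follows that $\rho_0(-\mathbf v,+)=0$, $\rho_0(-\mathbf v,-)=1/2$, and
$$\rho_1(-\mathbf v,+)=\rho_1(-\mathbf v,-)=\tfrac38-\tfrac14\theta(-\mathbf v).$$
Choose $-\mathbf v$ with $D=-$, $T=1$ and $I=0$. Then $\theta(-\mathbf v)=a_0$ is irrational. Since $\rho(\mathbf z)=\pi(+\mid +,\mathbf z)-\pi(+\mid -,\mathbf z)$, the policy has an irrational entry. ∎
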